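\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathbb{SO}(3)}
\newcommand{\SE}{\mathbb{SE}(3)}
\newcommand{\des}{\mathrm{des}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\con}{\mathrm{con}}
\newcommand{\tp}{\widetilde{p}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Prescribed Performance for\\
Tree-Graph Formations in $\mathbb{SE}(3)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Verginis, Nikou and
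Dimarogonas on distance and orientation formation control of uncertain rigid
bodies over a static undirected tree. The theorem states that their
decentralized protocol keeps all edge errors inside prescribed funnels, provided
that neighbors start strictly within their distance limits and no initial
orientation error is a half-turn. We keep the protocol, the admissible initial
conditions, and the bounds assumed on the dynamics and the measurement noise. One
elementary lemma replaces the three Lyapunov analyses of the original proof.
Distances and orientations are treated together, and the graph enters only
through a sum over one side of an edge. The argument also yields bounded
velocities and control inputs.
\end{abstract}

\section{Introduction}

Formation control asks a team of agents to reach given relative positions and
orientations from local measurements. In applications the transient matters as
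much as the final configuration, because neighbors must neither collide nor lose
sight of each other. Funnel control \cite{IRS} and prescribed performance control
\cite{BR08} enforce such requirements without a model, through a feedback that
grows without bound as an error approaches a prescribed time-varying limit.

Verginis, Nikou and Dimarogonas \cite{VND} designed a protocol of this kind for
rigid bodies with unknown second-order dynamics, noisy velocity measurements and
a tree sensing graph. Their main result \cite[Theorem 3]{VND} is that the
distance and orientation errors never leave their funnels. Its proof consists of
separate Lyapunov analyses for the distances, the orientations and the
velocities. The first rests on a rank argument for a state-dependent matrix. The
second uses a singular value decomposition of an orientation-dependent incidence
matrix, a chain of square-root estimates and an auxiliary exponential inequality.

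Later work treats related problems. Single integrators on minimally rigid graphs
are studied in \cite{MBHB}, through the rigidity matrix and input-to-state
stability. Edge-wise funnel synchronization of agents of relative degree one is
studied in \cite{LBTS}, and funnel control of relative degree one on manifolds in
\cite{KB}. The closest recent result is \cite{SCDB}, which covers higher-order
agents in $\R^n$ on trees by explicit estimates on a sum of edge barriers, with a
different controller and without orientations. None of these results contains the
theorem of \cite{VND}, and we know of no proof of it other than the original one.

We give a simpler proof, with the following features. 1) A single Lyapunov
computation, Lemma \ref{lem:barrier}, serves for all errors. 2) Distances and
orientations are handled at once, with no rank, eigenvalue or singular value
estimate for a graph matrix. 3) The error transformations are never inverted, and
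only their signs and their blow-up at the funnel boundary are used. 4) The only
result on differential equations that we quote is the classical existence and
continuation theorem. The main observation is that the feedback need not be
compared with the transformed errors. It suffices that it dominates the single
scalar $\sum_j\xi_jU_j'(\xi_j)$, where $\xi_j$ are the normalized errors and
$U_j$ their barriers. This scalar bounds the effect of the shrinking funnels, and
it also detects their boundary.

Several ingredients are borrowed. Working on a maximal solution and bounding one
loop after the other is the scheme of \cite{BR14}, which \cite{VND} also follows.
Our barriers are the summands of the Lyapunov functions of \cite{VND}. Barrier
Lyapunov functions, and gradient feedback built from a single barrier, are well
established; see \cite{TGT,MLBD}. Our graph identity is the textbook reason why
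the incidence matrix of a tree is injective, a fact used for formations in
\cite{DJ}.

\section{Notation and Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and
$\SE=\R^3\times\SO$. For $a\in\R^3$, the skew-symmetric matrix $S(a)$ is defined
by $S(a)b=a\times b$. If $Q\in\SO$ is a rotation by the angle $\theta\in[0,\pi]$,
then
\begin{gather}
S(a)Q=QS(Q^\top a),\qquad \tr[QS(a)]=a^\top S^{-1}(Q^\top-Q),\label{eq:skew}\\
\tfrac12\tr[I_3-Q]=1-\cos\theta,\qquad \|S^{-1}(Q^\top-Q)\|=2\sin\theta .
\label{eq:angle}
\end{gather}
The second line is read off from Rodrigues' formula
$Q=I_3+\sin\theta\,S(q)+(1-\cos\theta)S(q)^2$, where $q$ is the unit axis.
Relations that involve time derivatives are meant almost everywhere.

\subsection{Prescribed Performance Control}

A \emph{performance function} has the form
\begin{equation}\label{eq:rho}
\rho(t)=(\rho^0-\rho^\infty)e^{-lt}+\rho^\infty,\qquad
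\rho^0>\rho^\infty>0,\quad l>0 .
\end{equation}
The functions $\rho$, $\dot\rho$ and $1/\rho$ are bounded, and
$\dot\rho\ge-l\rho$. A scalar error $y$ has prescribed performance if $y/\rho$
stays in a given interval $J$.

We call a smooth function $U:J\to\R$ a \emph{barrier} if $U(s)$ and $sU'(s)$ are
both nonnegative and both have compact sublevel sets. For $\mu,\nu>0$, let
\[
T_{\mu,\nu}(s)\coloneqq\ln\frac{1+s/\mu}{1-s/\nu},\qquad
T_\psi(s)\coloneqq\ln\frac1{1-s}.
\]
Then $\frac12T_{\mu,\nu}^2$ is a barrier on $(-\mu,\nu)$. Indeed,
$T_{\mu,\nu}(s)$ has the sign of $s$, its derivative
$\frac1{\mu+s}+\frac1{\nu-s}$ is positive, and both diverge at the two endpoints.
Likewise $U=2T_\psi$ is a barrier on $[0,1)$, with $sU'(s)=2s/(1-s)$.

\begin{lemma}\label{lem:barrier}
Let $0<\tau\le\infty$ and $l>0$. For $j=1,\dots,m$, let $U_j$ be a barrier on
$J_j$, and let $y_j,\rho_j$ be locally absolutely continuous on $[0,\tau)$, with
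$\rho_j>0$, $\dot\rho_j\ge-l\rho_j$ and $\xi_j\coloneqq y_j/\rho_j\in J_j$. Put
$\lambda_j\coloneqq U_j'(\xi_j)/\rho_j$. Suppose that, for some vector-valued
function $z$ and constants $a,b,c>0$,
\begin{equation}\label{eq:hyp}
\textup{(i)}\quad\lambda^\top\dot y\le-a\|z\|^2+b\|z\|,\qquad\qquad
\textup{(ii)}\quad\lambda^\top y\le c\|z\|
\end{equation}
on $[0,\tau)$. Then each $\xi_j$ stays in a compact subset of $J_j$.
\end{lemma}

\begin{proof}
Let $V\coloneqq\sum_jU_j(\xi_j)$. Since $\lambda_jy_j=\xi_jU_j'(\xi_j)\ge0$,
\[
\dot V=\sum_j\lambda_j\Big(\dot y_j-\frac{\dot\rho_j}{\rho_j}y_j\Big)
\le\lambda^\top\dot y+l\,\lambda^\top y
\le\|z\|\,\big(b+lc-a\|z\|\big).
\]
Whenever $\dot V>0$ we therefore have $\|z\|<(b+lc)/a$, and (ii) gives
$\xi_jU_j'(\xi_j)\le c(b+lc)/a$ for all $j$. These inequalities define a fixed
compact set, on which $\sum_jU_j$ is at most some constant $\bar V$. So $V$ is
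nonincreasing on every interval on which it exceeds $\bar V$. Hence
$U_j(\xi_j)\le V\le\max\{V(0),\bar V\}$, and the sublevel sets of $U_j$ are
compact.
\end{proof}

\subsection{Dynamical Systems}

Solutions of differential equations are understood to be locally absolutely
continuous. We use Carath\'eodory's theorem \cite[Section I.5]{Hale}, which
carries over from Euclidean space to manifolds through local charts.

\begin{theorem}\label{thm:ode}
Let $X$ be a smooth manifold, let $\Omega$ be open in $X\times[0,\infty)$, and
let $(\zeta_0,0)\in\Omega$. Let the vector field $h(\zeta,t)$ on $\Omega$ be
continuous in $\zeta$, measurable in $t$ and bounded on compact sets. Then
$\dot\zeta=h(\zeta,t)$, $\zeta(0)=\zeta_0$, has a solution, and every solution
extends to a maximal one, defined on an interval $[0,\tau)$. If $\tau<\infty$,
its graph is not contained in any compact subset of $\Omega$. The maximal
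solution is unique if $h$ is locally Lipschitz in $\zeta$, locally uniformly in
$t$.
\end{theorem}

\subsection{Graph Theory}

Let $\mathcal G$ be a tree with nodes $\mathcal N=\{1,\dots,N\}$ and edges
numbered by $\mathcal K=\{1,\dots,N-1\}$. Give each edge $k$ a tail $k_1$ and a
head $k_2$. Set $D_{ik}=1$ if $i=k_2$, $D_{ik}=-1$ if $i=k_1$, and $D_{ik}=0$
otherwise. Deleting edge $k$ leaves two components; let $H_k$ be the one that
contains $k_2$. For any vectors $F_k$, $k\in\mathcal K$,
\begin{equation}\label{eq:cut}
z_i=\sum_{k\in\mathcal K}D_{ik}F_k\quad(i\in\mathcal N)
\qquad\Longrightarrow\qquad
F_k=\sum_{i\in H_k}z_i\quad(k\in\mathcal K),
\end{equation}
because every edge other than $k$ has both ends or neither end in $H_k$, and so
drops out of the sum.

\section{Problem Formulation}

We recall the setting of \cite{VND}. Each of $N\ge2$ rigid bodies has a pose
$x_i=(p_i,R_i)\in\SE$ and a body-frame velocity
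$v_i=[v_{i,L}^\top,\omega_i^\top]^\top\in\R^6$, which obey
\begin{equation}\label{eq:sys}
\dot p_i=R_iv_{i,L},\qquad \dot R_i=R_iS(\omega_i),\qquad
M_i\dot v_i+f_i(x_i,v_i,t)=u_i .
\end{equation}
The inertia matrix $M_i$ is constant, symmetric and positive definite. The term
$f_i=C_i(v_i)v_i+g_i(x_i)+w_i(x_i,v_i,t)$ collects Coriolis forces, gravity and
disturbances. Agent $i$ measures its pose relative to its neighbors and the noisy
velocity $v_i+n_i(x_i,t)$. It does not know $M_i$, $f_i$ or $n_i$.

\begin{assumption}\label{as:tree}
The sensing graph $\mathcal G$ is a static undirected tree.
\end{assumption}

\begin{assumption}\label{as:model}
Each $f_i$ is continuous in $(x_i,v_i)$, measurable in $t$, and bounded on every
set on which $v_i$ is bounded. Each $n_i$ is continuous and bounded. Along any
$C^1$ curve $x_i(t)$, the function $n_i(x_i(t),t)$ is locally absolutely
continuous, and its derivative $\dot n_i$ is bounded if $\dot x_i$ is bounded.
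\end{assumption}

The bounds in Assumption \ref{as:model} are those of \cite{VND}. The continuity
and measurability ensure that solutions exist. For that purpose \cite{VND} takes
the closed loop to be continuous in time and locally Lipschitz in the state,
which is more than we need.

Write $\tp_k\coloneqq p_{k_2}-p_{k_1}$. Each edge carries a desired relative
orientation $R_{k,\des}\in\SO$ and distances
$0<d_{k,\col}<d_{k,\des}<d_{k,\con}$. Here $d_{k,\col}$ is the sum of the radii
of the two bodies, and $d_{k,\con}$ is the smaller of their sensing ranges.

\begin{problem}\label{prob}
Find decentralized control laws under which, for every $k\in\mathcal K$,
1)~$\|\tp_k\|$ converges to $d_{k,\des}$; 2)~$R_{k_2}^\top R_{k_1}$ converges to
$R_{k,\des}$; 3)~$d_{k,\col}<\|\tp_k(t)\|<d_{k,\con}$ for all $t\ge0$.
\end{problem}

As in \cite[Section 4]{VND}, convergence is understood in the practical sense:
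the errors stay in funnels whose final widths are positive and as small as the
designer wishes. Exact limits are discussed in Corollary \ref{cor} and Example
\ref{ex:offset}.

\section{Main Results}

Let $Q_k\coloneqq R_{k,\des}^\top R_{k_2}^\top R_{k_1}$, with rotation angle
$\theta_k\in[0,\pi]$, and define the edge errors
\[
e_k\coloneqq\|\tp_k\|^2-d_{k,\des}^2,\qquad
\psi_k\coloneqq\tfrac12\tr[I_3-Q_k],\qquad
e_{R_k}\coloneqq S^{-1}(Q_k^\top-Q_k).
\]
By \eqref{eq:sys} and \eqref{eq:skew},
$\dot Q_k=Q_kS(\omega_{k_1}-R_{k_1}^\top R_{k_2}\omega_{k_2})$, and
\begin{equation}\label{eq:rates}
\dot e_k=2\tp_k^{\,\top}(R_{k_2}v_{k_2,L}-R_{k_1}v_{k_1,L}),\qquad
\dot\psi_k=\tfrac12(R_{k_1}e_{R_k})^\top(R_{k_2}\omega_{k_2}-R_{k_1}\omega_{k_1}).
\end{equation}
The initial velocities are arbitrary, and the initial poses satisfy
\begin{equation}\label{eq:init}
d_{k,\col}<\|\tp_k(0)\|<d_{k,\con},\qquad\psi_k(0)<2,\qquad k\in\mathcal K .
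\end{equation}
The protocol of \cite{VND} is as follows.

\medskip\noindent\textbf{Step I.}
Put $C_{k,\col}\coloneqq d_{k,\des}^2-d_{k,\col}^2$,
$C_{k,\con}\coloneqq d_{k,\con}^2-d_{k,\des}^2$ and
$T_{e_k}\coloneqq T_{C_{k,\col},C_{k,\con}}$. Choose performance functions with
$\rho_{e_k}(0)=1$ and $\psi_k(0)<\rho_{\psi_k}(0)<2$, and set
$\xi_{e_k}\coloneqq e_k/\rho_{e_k}$, $\xi_{\psi_k}\coloneqq\psi_k/\rho_{\psi_k}$.
With gains $\delta_i>0$, the reference velocities are
\begin{equation}\label{eq:vdes}
v_{i,\des}\coloneqq-\delta_i\sum_{k\in\mathcal K}
\begin{bmatrix}
2\rho_{e_k}^{-1}\,T_{e_k}'(\xi_{e_k})\,T_{e_k}(\xi_{e_k})\,
\alpha_{ik}R_{k_1}^\top\tp_k\\[3pt]
\rho_{\psi_k}^{-1}\,T_\psi'(\xi_{\psi_k})\,\alpha_{ik}\,e_{R_k}
\end{bmatrix},
\end{equation}
where $\alpha_{ik}\coloneqq D_{ik}R_i^\top R_{k_1}$ equals $-I_3$ at the tail of
edge $k$, $R_{k_2}^\top R_{k_1}$ at its head, and $0$ elsewhere.

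\medskip\noindent\textbf{Step II.}
Put $e_{v_i}\coloneqq v_i+n_i-v_{i,\des}$ and $T_v\coloneqq T_{1,1}$. For
$\ell=1,\dots,6$, choose a performance function with
$\rho_{v_{i,\ell}}(0)>|e_{v_{i,\ell}}(0)|$, and set
$\xi_{v_{i,\ell}}\coloneqq e_{v_{i,\ell}}/\rho_{v_{i,\ell}}$. With gains
$\gamma_i>0$, the components of the control input are
\begin{equation}\label{eq:u}
u_{i,\ell}\coloneqq-\gamma_i\,\rho_{v_{i,\ell}}^{-1}\,
T_v'(\xi_{v_{i,\ell}})\,T_v(\xi_{v_{i,\ell}}).
\end{equation}

The closed loop is defined on the set $\Omega$ of all
$(x,v,t)\in\SE^N\times\R^{6N}\times[0,\infty)$ such that
\begin{equation}\label{eq:Omega}
\xi_{e_k}\in(-C_{k,\col},C_{k,\con}),\qquad\xi_{\psi_k}\in[0,1),\qquad
\xi_{v_{i,\ell}}\in(-1,1)\qquad\text{for all }k,i,\ell .
\end{equation}
This set is open, since $\psi_k\ge0$ holds identically. It contains the initial
point by \eqref{eq:init} and the choices above. Because the performance functions
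decrease, on $\Omega$ we have
\begin{equation}\label{eq:free}
d_{k,\col}<\|\tp_k\|<d_{k,\con},\qquad\psi_k<\rho_{\psi_k}(0)<2,\qquad
|e_{v_{i,\ell}}|<\rho_{v_{i,\ell}}(0).
\end{equation}

\subsection{Stability Analysis}

\begin{theorem}[{\cite[Theorem 3]{VND}}]\label{thm:main}
Let Assumptions \ref{as:tree} and \ref{as:model} and the initial conditions
\eqref{eq:init} hold. For any gains and performance functions chosen as in Steps
I and II, the closed loop \eqref{eq:sys}, \eqref{eq:vdes}, \eqref{eq:u} has a
solution. Every maximal solution is defined on $[0,\infty)$ and satisfies
\begin{equation}\label{eq:goal}
-C_{k,\col}\,\rho_{e_k}(t)<e_k(t)<C_{k,\con}\,\rho_{e_k}(t),\qquad
0\le\psi_k(t)<\rho_{\psi_k}(t),
\end{equation}
and hence $d_{k,\col}<\|\tp_k(t)\|<d_{k,\con}$, for all $k\in\mathcal K$ and
$t\ge0$. Moreover, the normalized errors stay in compact subsets of the intervals
in \eqref{eq:Omega}, and all $v_i$ and $u_i$ are bounded. The solution is unique
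if the closed loop satisfies the Lipschitz condition of Theorem \ref{thm:ode}.
\end{theorem}

\begin{proof}
Theorem \ref{thm:ode} gives existence and the uniqueness statement. Fix a maximal
solution in $\Omega$, defined on $[0,\tau)$. Below, ``bounded'' means bounded on
$[0,\tau)$, and $l$ is the largest rate among the performance functions.

\smallskip\noindent\emph{Edge errors.}
We apply Lemma \ref{lem:barrier} to $y=(e_k,\psi_k)_{k\in\mathcal K}$, with the
barriers $\frac12T_{e_k}^2$ and $2T_\psi$. Let $\lambda_{e_k},\lambda_{\psi_k}$
be the corresponding entries of $\lambda$. Define
\[
F_k\coloneqq\begin{bmatrix}2\lambda_{e_k}\tp_k\\[2pt]
\frac12\lambda_{\psi_k}R_{k_1}e_{R_k}\end{bmatrix},\qquad
z_i\coloneqq\sum_kD_{ik}F_k,\qquad
\bar R_i\coloneqq\diag\{R_i,R_i\},
\]
and let $z$ be the stack of the $z_i$. Then \eqref{eq:vdes} reads
$\bar R_iv_{i,\des}=-\delta_iz_i$. From \eqref{eq:rates} and
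$v_i=v_{i,\des}+e_{v_i}-n_i$,
\[
\lambda^\top\dot y
=\sum_kF_k^\top(\bar R_{k_2}v_{k_2}-\bar R_{k_1}v_{k_1})
=\sum_iz_i^\top\bar R_iv_i
=-\sum_i\delta_i\|z_i\|^2+\sum_iz_i^\top\bar R_i(e_{v_i}-n_i).
\]
Since $e_{v_i}$ and $n_i$ are bounded, (i) holds. Next, \eqref{eq:angle} gives
$\psi_k=\frac12\|e_{R_k}\|\tan(\theta_k/2)$, so
\begin{equation}\label{eq:key}
\lambda_{e_k}e_k+\lambda_{\psi_k}\psi_k
\le\Big(\frac{|e_k|}{2\|\tp_k\|}+\tan\frac{\theta_k}2\Big)\|F_k\| .
\end{equation}
The bracket is bounded, because \eqref{eq:free} bounds $|e_k|$ and keeps
$\|\tp_k\|$ away from $0$ and $\theta_k$ away from $\pi$. Also
$\|F_k\|\le\sqrt N\|z\|$ by \eqref{eq:cut}. Summing \eqref{eq:key} over $k$ gives
(ii). Thus all $\xi_{e_k}$ and $\xi_{\psi_k}$ stay in compact subsets of their
intervals.

\smallskip\noindent\emph{Velocity errors.}
On these compact sets the barriers have bounded first and second derivatives. As
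the functions $1/\rho$ are bounded, so are $\lambda$, $v_{i,\des}$ and
$v_i=v_{i,\des}+e_{v_i}-n_i$. By \eqref{eq:sys}, \eqref{eq:rates} and the chain
rule, $\tp_k$, $R_i$, $y$ and $\lambda$ then have bounded derivatives. So does
$v_{i,\des}$, which is a polynomial in the entries of $\lambda$, the $\tp_k$ and
the rotation matrices. With Assumption \ref{as:model}, it follows that
\[
\dot e_{v_i}=M_i^{-1}u_i+\beta_i,\qquad\text{where }
\beta_i\coloneqq-M_i^{-1}f_i+\dot n_i-\dot v_{i,\des}\text{ is bounded.}
\]
Fix $i$ and apply Lemma \ref{lem:barrier} anew, to $y=e_{v_i}$, with the barrier
$\frac12T_v^2$ in each component and with $z=\lambda$. Now \eqref{eq:u} reads
$u_i=-\gamma_i\lambda$, so
\[
\lambda^\top\dot y=-\gamma_i\lambda^\top M_i^{-1}\lambda+\lambda^\top\beta_i,
\qquad\lambda^\top y\le\|e_{v_i}\|\,\|\lambda\| .
\]
These give (i) and (ii), since $M_i^{-1}$ is positive definite and $e_{v_i}$ is
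bounded. Thus each $\xi_{v_{i,\ell}}$ stays in a compact subset of $(-1,1)$, and
$u_i$ is bounded.

\smallskip\noindent\emph{Continuation.}
If $\tau<\infty$, the bounded velocities make the positions bounded, so the graph
of the solution has compact closure. By the two preceding steps and continuity,
this closure lies in $\Omega$, which contradicts Theorem \ref{thm:ode}. Hence
$\tau=\infty$, and \eqref{eq:Omega} gives \eqref{eq:goal}.
\end{proof}

\begin{remark}[\textbf{Source of the simplification}]
At $\psi_k=0$ the vector $e_{R_k}$ vanishes while $\lambda_{\psi_k}$ does not, so
$\|z\|$ does not dominate $\|\lambda\|$. This degeneracy is why the argument of
\cite{VND} for the distances does not carry over to the orientations. Condition
(ii) involves only the product $\lambda_{\psi_k}\psi_k$, and $\psi_k$ vanishes
faster than $e_{R_k}$. The single inequality \eqref{eq:key} therefore covers both
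kinds of error. In addition, the dissipation is left at the nodes, where it is
the sum of squares $\sum_i\delta_i\|z_i\|^2$, so no edge matrix has to be
analyzed.
\end{remark}

The same proof gives exact limits if the edge funnels are allowed to close, a
device known from funnel control \cite{LT}.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:main}, take instead $\rho^\infty=0$ in all
$\rho_{e_k}$ and $\rho_{\psi_k}$. Then every maximal solution is still defined on
$[0,\infty)$ and satisfies \eqref{eq:goal}. In particular, $e_k$ and $\psi_k$
tend to zero exponentially, and Problem \ref{prob} is solved with exact limits.
No bound on $v_i$ or $u_i$ that is uniform in time is asserted in this case.
\end{corollary}

\begin{proof}
The condition $\rho^\infty>0$ was used only to bound $1/\rho$ on $[0,\tau)$. If
$\tau<\infty$ this bound holds anyway, and we reach the same contradiction.
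\end{proof}

\section{Illustrative Examples}

Two explicit solutions, both with $N=2$ and $f_i\equiv0$, mark the limits of
Theorem \ref{thm:main}.

\begin{example}[\textbf{Residual error}]\label{ex:offset}
Let $v(0)=0$, $\psi_1(0)=0$ and $0<e_1(0)<C_{1,\con}\,\rho_{e_1}^\infty$. Take as
noise the function of time $n_i\coloneqq v_{i,\des}(x(0),t)$, which is bounded
and has a bounded derivative. Bodies at rest then have $e_{v_i}=0$ and $u_i=0$,
so they remain at rest and $e_1(t)\equiv e_1(0)>0$. With positive final widths,
practical convergence therefore cannot be improved to exact convergence.
\end{example}

\begin{example}[\textbf{Drift}]
Start in the desired formation with $\omega_i=0$ and $v_{i,L}=R_i^\top\eta$, for
a common vector $\eta\ne0$, and take $n_i\equiv-v_i(0)$. Then $v_{i,\des}$,
$e_{v_i}$ and $u_i$ vanish along $p_i(t)=p_i(0)+t\eta$. The absolute positions
thus need not be bounded on $[0,\infty)$, and the proof above bounds them only on
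finite intervals.
\end{example}

\section{Conclusions and Future Work}

We have derived the prescribed performance theorem of \cite{VND} from one barrier
lemma, applied first to the edge errors and then to the velocity errors. The tree
assumption is used once, to recover the edge terms $F_k$ from the node terms
$z_i$. On a graph with cycles the edge terms may cancel at every node. Finding
conditions on the desired formation under which condition (ii) of Lemma
\ref{lem:barrier} survives is a natural next question.

\begin{thebibliography}{99}

\bibitem{IRS}
A.~Ilchmann, E.~P.~Ryan and C.~J.~Sangwin.
Tracking with prescribed transient behaviour.
\emph{ESAIM: Control, Optimisation and Calculus of Variations}, 7:471--493, 2002.

\bibitem{BR08}
C.~P.~Bechlioulis and G.~A.~Rovithakis.
Robust adaptive control of feedback linearizable MIMO nonlinear systems with
prescribed performance.
\emph{IEEE Transactions on Automatic Control}, 53(9):2090--2099, 2008.

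\bibitem{VND}
C.~K.~Verginis, A.~Nikou and D.~V.~Dimarogonas.
Robust formation control in $\mathbb{SE}(3)$ for tree-graph structures with
prescribed transient and steady state performance.
\emph{Automatica}, 103:538--548, 2019. Numbering follows arXiv:1803.07513.

\bibitem{MBHB}
F.~Mehdifar, C.~P.~Bechlioulis, F.~Hashemzadeh and M.~Baradarannia.
Prescribed performance distance-based formation control of multi-agent systems.
\emph{Automatica}, 119, 2020. Extended version: arXiv:1911.07266.

\bibitem{LBTS}
J.~G.~Lee, T.~Berger, S.~Trenn and H.~Shim.
Edge-wise funnel output synchronization of heterogeneous agents with relative
degree one. arXiv:2110.05330, 2021.

\bibitem{KB}
J.~Kirchhoff and T.~Berger.
Towards funnel control on Riemannian manifolds. arXiv:2611.13838, 2026.

\bibitem{SCDB}
J.~Schaa, M.~Charitidou, D.~V.~Dimarogonas and T.~Berger.
Distance-based formation control with prescribed performance for higher-order
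multi-agent systems. arXiv:2608.12896, 2026.

\bibitem{BR14}
C.~P.~Bechlioulis and G.~A.~Rovithakis.
A low-complexity global approximation-free control scheme with prescribed
performance for unknown pure feedback systems.
\emph{Automatica}, 50(4):1217--1226, 2014.

\bibitem{TGT}
K.~P.~Tee, S.~S.~Ge and E.~H.~Tay.
Barrier Lyapunov functions for the control of output-constrained nonlinear
systems. \emph{Automatica}, 45(4):918--927, 2009.

\bibitem{MLBD}
F.~Mehdifar, L.~Lindemann, C.~P.~Bechlioulis and D.~V.~Dimarogonas.
Control of nonlinear systems under multiple time-varying output constraints: A
single funnel approach.
In \emph{62nd IEEE Conference on Decision and Control}, pages 6743--6748, 2023.

\bibitem{DJ}
D.~V.~Dimarogonas and K.~H.~Johansson.
Stability analysis for multi-agent systems using the incidence matrix: Quantized
communication and formation control. \emph{Automatica}, 46(4):695--700, 2010.

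\bibitem{Hale}
J.~K.~Hale. \emph{Ordinary Differential Equations}. Second edition, Krieger, 1980.

\bibitem{LT}
J.~G.~Lee and S.~Trenn.
Asymptotic tracking via funnel control.
In \emph{58th IEEE Conference on Decision and Control}, 2019.

\end{thebibliography}

\end{document}
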